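\documentclass[a4paper,11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\bsy}[1]{\boldsymbol{#1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\PhiS}{\bsy{\Phi}_{\cS}}
\newcommand{\PhiST}{\bsy{\Phi}_{\cS}^{\T}}
\newcommand{\Rt}{\bsy{R}^{(t)}}
\newcommand{\XJ}{\bsy{X}^{\cJ_t}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{Simplifying the Proof of the Correlation Lower Bound for\\ Simultaneous Orthogonal Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous orthogonal matching pursuit (SOMP) estimates the joint support of several sparse signals by repeatedly picking the atom most correlated with a residual. Determe, Louveaux, Jacques, and Horlin used the restricted isometry property to bound from below the highest correlation among the correct atoms. Their proof locates the eigenvalues of a projected Gram matrix, inverts that matrix, and diagonalizes the inverse. This paper proves the same bound, with the same constant and hypotheses, without any of these steps. The restricted isometry property is applied once, to the coefficients of the residual, and the bound follows by completing a square. The argument covers every $\ell_p$ variant of SOMP. Finally, an example shows that the constant is optimal for every value of the restricted isometry constant.
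\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Compressive sensing} \cite{donoho2006,candes2006} is concerned with retrieving sparse signals from few linear measurements. When several signals share a support, a standard greedy method for finding it is simultaneous orthogonal matching pursuit (SOMP) \cite{tropp2006}. This paper gives a short and self-contained proof of the correlation lower bound for SOMP due to Determe, Louveaux, Jacques, and Horlin \cite[Theorem~1]{determe2016improving}.

\subsection{Signal model}\label{subsec:model}

We work with the noiseless multiple measurement vector model
\begin{equation}\label{eq:MMV}
	\bsy{Y} = \bsy{\Phi}\bsy{X}, \qquad \bsy{\Phi} \in \mathbb{R}^{m \times n}, \quad \bsy{X} \in \mathbb{R}^{n \times K}.
\end{equation}
The columns $\bsy{\phi}_j$ of $\bsy{\Phi}$ are called \textit{atoms}. The joint support $\cS \subseteq [n] := \{1,\dots,n\}$ indexes the nonzero rows of $\bsy{X}$, and the atoms indexed by $\cS$ are said to be \textit{correct}. They form the submatrix $\PhiS$.

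The restricted isometry constant (RIC) $\delta_s$ of $\bsy{\Phi}$ is the least $\delta \geq 0$ for which
\begin{equation}\label{eq:RIP}
	(1-\delta)\|\bsy{u}\|_2^2 \leq \|\bsy{\Phi}\bsy{u}\|_2^2 \leq (1+\delta)\|\bsy{u}\|_2^2
\end{equation}
whenever $\bsy{u}$ has at most $s$ nonzero entries. The restricted isometry property (RIP) of order $s$ means that $\delta_s < 1$. We use it in the textbook form \cite[Equation~6.2]{foucart2013}
\begin{equation}\label{eq:RIPop}
	\|\PhiST\PhiS\bsy{z} - \bsy{z}\|_2 \leq \delta_{|\cS|}\|\bsy{z}\|_2 \quad \text{for all } \bsy{z}.
\end{equation}
For completeness, we recall that (\ref{eq:RIPop}) is obtained by polarizing (\ref{eq:RIP}). With $\bsy{D} := \PhiST\PhiS - \bsy{I}$, all Euclidean unit vectors $\bsy{u}$ and $\bsy{w}$ satisfy
\begin{align*}
	4\langle \bsy{D}\bsy{u},\bsy{w}\rangle &= \langle \bsy{D}(\bsy{u}+\bsy{w}),\bsy{u}+\bsy{w}\rangle - \langle \bsy{D}(\bsy{u}-\bsy{w}),\bsy{u}-\bsy{w}\rangle \\
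	&\leq \delta_{|\cS|}\left(\|\bsy{u}+\bsy{w}\|_2^2 + \|\bsy{u}-\bsy{w}\|_2^2\right) = 4\delta_{|\cS|}.
\end{align*}

\textit{Conventions:} The notation is that of \cite{determe2016improving}. An index set in subscript selects entries of a vector or columns of a matrix, while in superscript it selects rows. Vectors in $\mathbb{R}^{|\cS|}$ are indexed by $\cS$. We write $\bsy{A}^{+}$ for the Moore-Penrose pseudoinverse and set $\|\bsy{A}\|_{q \rightarrow \infty} := \sup_{\|\bsy{v}\|_q = 1}\|\bsy{A}\bsy{v}\|_\infty$. If $1/p + 1/q = 1$, this is the largest $\ell_p$-norm of a row of $\bsy{A}$. In particular, $\|\bsy{A}\|_{\infty \rightarrow \infty} = \max_j \sum_k |A_{j,k}|$.

\subsection{Orthogonal Matching Pursuit algorithms}\label{subsec:SOMP}

SOMP is recalled in Algorithm~1. The quantity maximized in step~3 is the \textit{correlation} of the atom $\bsy{\phi}_j$ with the residual $\Rt$. The case $K=1$ is orthogonal matching pursuit (OMP) \cite{pati1993}.

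\begin{figure}[!ht]
	\textsc{Algorithm 1}: SOMP\\[1mm]
	\fbox{\begin{minipage}{0.97\textwidth}
	\begin{algorithmic}[1]
		\REQUIRE $\bsy{Y}$, $\bsy{\Phi}$, and a number of iterations $s$
		\STATE Start from $\cS_0 \leftarrow \emptyset$ and $\bsy{R}^{(0)} \leftarrow \bsy{Y}$
		\FOR{$t = 0, \dots, s-1$}
		\STATE Pick an index $j_t$ maximizing $\|(\Rt)^{\T}\bsy{\phi}_j\|_1$ over $j \in [n]$
		\STATE $\cS_{t+1} \leftarrow \cS_t \cup \{j_t\}$
		\STATE $\bsy{R}^{(t+1)} \leftarrow \bsy{Y} - \bsy{\Phi}_{\cS_{t+1}}\bsy{\Phi}_{\cS_{t+1}}^{+}\bsy{Y}$
		\ENDFOR
		\RETURN $\cS_s$
	\end{algorithmic}
	\end{minipage}}
\end{figure}

The matrix $\bsy{P}^{(t)} := \bsy{\Phi}_{\cS_t}\bsy{\Phi}_{\cS_t}^{+}$ projects orthogonally onto the span of the atoms already picked. Hence each column of $\Rt$ is orthogonal to these atoms, and it differs from the corresponding column of $\bsy{Y}$ by a linear combination of them. An atom could be picked twice only if all the correlations were zero, \textit{i.e.}, once the residual has vanished and nothing is left to recover. As usual, we therefore take $|\cS_t| = t$.

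\subsection{Contribution and its connection with the noisy case}

The highest correlation among the correct atoms is $\|\PhiST\Rt\|_{\infty \rightarrow \infty}$. The main theorem of \cite{determe2016improving} bounds it from below in terms of the RIC and of the rows of $\bsy{X}$ that remain to be found. This noiseless estimate is an input to the noisy analysis in \cite[Section~4]{determe2017noise}, where it helps quantify the margin by which the best correct atom beats the incorrect ones. Our contribution is a simpler proof of the estimate. Besides (\ref{eq:RIPop}) and the properties of the residual just listed, it needs only one quadratic identity.

\subsection{Outline \& related work overview}

Section~\ref{sec:contrib} contains the proof. Section~\ref{sec:relWork} describes the argument of \cite{determe2016improving}, which is the only earlier proof known to us, and credits the ideas that we borrow, notably from \cite{determe2016exact}. Section~\ref{sec:discuss} compares the two proofs and then discusses other norms and the sharpness of the bound.

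\section{Contribution}\label{sec:contrib}

Lemma~\ref{lem:square} bounds the entries of a vector in terms of any approximation of it with relative error at most $\delta$. In Theorem~\ref{thm:main}, the vector will hold the coefficients of a residual and the approximation will hold its inner products with the correct atoms.

\begin{lem}\label{lem:square}
	Let $0 \leq \delta < 1$ and $\bsy{c}, \bsy{z} \in \mathbb{R}^d$. If $\|\bsy{c}-\bsy{z}\|_2 \leq \delta\|\bsy{z}\|_2$, then
	\begin{equation*}
		(1-\delta^2)\|\bsy{z}\|_\infty \leq \|\bsy{c}\|_\infty + \delta\|\bsy{c}\|_2.
	\end{equation*}
\end{lem}
\begin{proof}
	We have
	\begin{equation}\label{eq:identity}
		\|\bsy{c} - (1-\delta^2)\bsy{z}\|_2^2 - \delta^2\|\bsy{c}\|_2^2 = (1-\delta^2)\left(\|\bsy{c}-\bsy{z}\|_2^2 - \delta^2\|\bsy{z}\|_2^2\right),
	\end{equation}
	since both sides expand to $(1-\delta^2)\left(\|\bsy{c}\|_2^2 - 2\langle\bsy{c},\bsy{z}\rangle + (1-\delta^2)\|\bsy{z}\|_2^2\right)$. The right-hand side is nonpositive, so each entry of $(1-\delta^2)\bsy{z}$ is within $\delta\|\bsy{c}\|_2$ of the corresponding entry of $\bsy{c}$.
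\end{proof}

The correlation lower bound follows directly.

\begin{thm}[{\cite[Theorem~1]{determe2016improving}}]\label{thm:main}
	Suppose that the atoms picked by SOMP before iteration $t$ are all correct, \textit{i.e.}, $\cS_t \subset \cS$, and let $\cJ_t := \cS \setminus \cS_t$. If $\delta_{|\cS|} < 1$, then
	\begin{equation}\label{eq:main}
		\|\PhiST\Rt\|_{\infty \rightarrow \infty} \geq \frac{(1-\delta_{|\cS|})(1+\delta_{|\cS|})}{1+\sqrt{|\cS|-t}\;\delta_{|\cS|}}\,\|\XJ\|_{\infty \rightarrow \infty}.
	\end{equation}
\end{thm}
\begin{proof}
	Write $\delta := \delta_{|\cS|}$ and fix $\bsy{v} \in \mathbb{R}^K$. The vector $\Rt\bsy{v}$ differs from $\bsy{Y}\bsy{v} = \PhiS\bsy{X}^{\cS}\bsy{v}$ by a linear combination of atoms indexed by $\cS_t$. Thus $\Rt\bsy{v} = \PhiS\bsy{z}$ for some $\bsy{z}$ with $\bsy{z}_{\cJ_t} = \XJ\bsy{v}$.

	Let $\bsy{c} := \PhiST\Rt\bsy{v} = \PhiST\PhiS\bsy{z}$. By (\ref{eq:RIPop}), $\|\bsy{c}-\bsy{z}\|_2 \leq \delta\|\bsy{z}\|_2$. As the residual is orthogonal to the atoms already picked, $\bsy{c}$ vanishes on $\cS_t$, whence $\|\bsy{c}\|_2 \leq \sqrt{|\cS|-t}\,\|\bsy{c}\|_\infty$. Lemma~\ref{lem:square} now gives
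	\begin{equation}\label{eq:pointwise}
		(1-\delta^2)\|\XJ\bsy{v}\|_\infty \leq (1-\delta^2)\|\bsy{z}\|_\infty \leq \left(1+\sqrt{|\cS|-t}\;\delta\right)\|\PhiST\Rt\bsy{v}\|_\infty.
	\end{equation}
	Taking the supremum over $\|\bsy{v}\|_\infty = 1$ yields (\ref{eq:main}).
\end{proof}

In words, the RIP makes $\bsy{c}$ close to $\bsy{z}$, with an error measured by the unknown vector $\bsy{z}$. At the cost of the factor $1-\delta^2$, Equation~(\ref{eq:identity}) measures the error by $\bsy{c}$ instead, and $\bsy{c}$ has at most $|\cS|-t$ nonzero entries. Nothing in the rest of the paper is needed for the proof.

\section{Related work}\label{sec:relWork}

The proof in \cite{determe2016improving} adapts a coherence-based argument of Gribonval \textit{et al.} \cite[Proof of Theorem~10]{gribonval2008}. It revolves around the projected Gram matrix $\bsy{C} := \bsy{\Phi}_{\cJ_t}^{\T}(\bsy{I}-\bsy{P}^{(t)})\bsy{\Phi}_{\cJ_t}$. With $\delta = \delta_{|\cS|}$, it has four stages.
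\begin{enumerate}
	\item The highest correct correlation is rewritten as $\|\bsy{C}\XJ\|_{\infty \rightarrow \infty}$.
	\item A result of Cai and Wang \cite[Lemma~5]{cai2011} places the eigenvalues of $\bsy{C}$ between the extreme eigenvalues of $\PhiST\PhiS$, and hence in $[1-\delta, 1+\delta]$.
	\item The matrix $\bsy{C}$ is therefore invertible, and submultiplicativity reduces the problem to an upper bound on $\|\bsy{C}^{-1}\|_{\infty \rightarrow \infty}$.
	\item The inverse is shown to be normal. Its norm is bounded through \cite[Lemma~1]{determe2016improving}, which rests on the spectral theorem, a shift of the spectrum, and a comparison of two matrix norms. The shift is chosen as the midpoint of $[1/(1+\delta), 1/(1-\delta)]$.
\end{enumerate}

The ingredients of Section~\ref{sec:contrib} have precedents as well. The closest one is \cite[Section~4.1]{determe2016exact}, where the same four authors take a signed sum of the columns of the residual and expand it on the correct atoms, as we do. In our notation, they derive $\|\bsy{c}\|_\infty \geq (1-\delta)\|\bsy{z}\|_2/\sqrt{|\cS|}$ and use it to obtain exact recovery conditions. For OMP, Davenport and Wakin \cite[Lemma~3.3]{davenport2010} compare inner products and coefficients entry by entry, with an error proportional to the $\ell_2$-norm of the remaining coefficients. The polarization recalled in Section~\ref{subsec:model} can also be found in \cite[Lemma~3.1]{davenport2010}.

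Equation~(\ref{eq:identity}) is the classical computation behind the circle of Apollonius. It says that the points $\bsy{z}$ satisfying $\|\bsy{c}-\bsy{z}\|_2 \leq \delta\|\bsy{z}\|_2$ form the ball with center $\bsy{c}/(1-\delta^2)$ and radius $\delta\|\bsy{c}\|_2/(1-\delta^2)$. The same geometry, in the form of inversion of disks, is used to prove operator inequalities in \cite{ryu2019}. What we add is the observation that applying this identity to the expansion of \cite{determe2016exact} gives (\ref{eq:main}) with its exact constant.

\section{Comparison with related works \& Discussions}\label{sec:discuss}

Two changes account for the simplification. First, we keep the coefficients of the residual on the whole of $\cS$ instead of eliminating those on $\cS_t$. Their values are never needed, and the RIP applies to $\bsy{z}$ as it stands. The matrix $\bsy{C}$ thus never appears, which removes stages~1 and~2 together with the lemma of Cai and Wang.

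Second, we compare two vectors instead of estimating the norm of an inverse. Stages~3 and~4 are thereby replaced by Equation~(\ref{eq:identity}), which involves no eigenvalues, no invertibility or normality check, and no parameter to tune. The number $1/(1-\delta^2)$, which \cite{determe2016improving} selects as the shift, arises here from completing the square.

We close with two cases that complement Theorem~\ref{thm:main}.

\subsection{Case 1: Other norms in the selection step}

The algorithm $p$-SOMP \cite{gribonval2008} uses the $\ell_p$-norm in step~3, where $1 \leq p \leq \infty$. Inequality~(\ref{eq:pointwise}) holds for every $\bsy{v}$ and does not depend on how $\cS_t \subset \cS$ was selected. Taking the supremum over $\|\bsy{v}\|_q = 1$ with $1/p+1/q = 1$ therefore gives, for $t < |\cS|$,
\begin{equation}
	\max_{j \in \cS}\|(\Rt)^{\T}\bsy{\phi}_j\|_p \geq \frac{1-\delta_{|\cS|}^2}{1+\sqrt{|\cS|-t}\;\delta_{|\cS|}}\,\max_{j \in \cJ_t}\|\bsy{X}^{\{j\}}\|_p.
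\end{equation}

\subsection{Case 2: Equality in the bound}

It is shown in \cite[Remark~1]{determe2016improving} that (\ref{eq:main}) is an equality when $\delta_{|\cS|} = 0$. Remark~\ref{rem:sharp} shows that the constant cannot be improved for any other value of the RIC either. As in Theorem~\ref{thm:main}, the atoms are not required to have unit norm.

\begin{rem}\label{rem:sharp}
	Let $\delta \in [0,1)$, $K \geq 1$, $t \geq 0$, and $d \geq 1$. There exist $\bsy{\Phi}$ and $\bsy{X}$ with $|\cS| = t+d$ and $\delta_{|\cS|} = \delta$ such that $\cS_t \subset \cS$ and (\ref{eq:main}) is an equality.
\end{rem}
\begin{proof}
	Let $\bsy{1}_d \in \mathbb{R}^d$ be the all-ones vector, and let $\bsy{H}$ be a symmetric orthogonal matrix with $\bsy{H}\bsy{1}_d = (\sqrt{d},0,\dots,0)^{\T}$, namely a Householder reflection if $d > 1$ and $\bsy{H} = 1$ otherwise. Take $m = n = t+d$ and
	\begin{equation*}
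		\bsy{\Phi} = \begin{pmatrix} \bsy{I}_t & \bsy{0} \\ \bsy{0} & (\bsy{I}_d - \delta\bsy{H})^{1/2} \end{pmatrix}, \qquad
		\bsy{X} = \begin{pmatrix} 2 \cdot \bsy{1}_t \\ (\bsy{I}_d + \delta\bsy{H})\bsy{1}_d \end{pmatrix}\bsy{1}_K^{\T}.
	\end{equation*}
	All the entries of $\bsy{X}$ are positive, so $\cS = [n]$. The eigenvalues of $\bsy{H}$ lie in $\{-1,1\}$, so $\delta_{|\cS|} = \delta$.

	The first $t$ atoms are orthonormal and orthogonal to the last $d$. As long as SOMP has picked only among the first $t$, those not yet picked have correlation $2K$. Each of the last $d$ atoms has correlation $K(1-\delta^2)$, because $(\bsy{I}_d - \delta\bsy{H})(\bsy{I}_d + \delta\bsy{H}) = (1-\delta^2)\bsy{I}_d$. Hence $\cS_t = [t]$ and $\|\PhiST\Rt\|_{\infty \rightarrow \infty} = K(1-\delta^2)$, while $\|\XJ\|_{\infty \rightarrow \infty} = K(1+\sqrt{d}\,\delta)$.
\end{proof}

\begin{thebibliography}{99}

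\bibitem{cai2011}
T.~T. Cai and L.~Wang.
Orthogonal matching pursuit for sparse signal recovery with noise.
\textit{IEEE Trans. Inf. Theory}, 57(7):4680--4688, 2011.

\bibitem{candes2006}
E.~J. Cand\`es, J.~K. Romberg, and T.~Tao.
Stable signal recovery from incomplete and inaccurate measurements.
\textit{Comm. Pure Appl. Math.}, 59(8):1207--1223, 2006.

\bibitem{davenport2010}
M.~A. Davenport and M.~B. Wakin.
Analysis of orthogonal matching pursuit using the restricted isometry property.
\textit{IEEE Trans. Inf. Theory}, 56(9):4395--4401, 2010. arXiv:0909.0083.

\bibitem{determe2016improving}
J.-F. Determe, J.~Louveaux, L.~Jacques, and F.~Horlin.
Improving the correlation lower bound for simultaneous orthogonal matching pursuit.
\textit{IEEE Signal Process. Lett.}, 23(11):1642--1646, 2016. arXiv:1608.08454.

\bibitem{determe2016exact}
J.-F. Determe, J.~Louveaux, L.~Jacques, and F.~Horlin.
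On the exact recovery condition of simultaneous orthogonal matching pursuit.
\textit{IEEE Signal Process. Lett.}, 23(1):164--168, 2016. arXiv:1508.04040.

\bibitem{determe2017noise}
J.-F. Determe, J.~Louveaux, L.~Jacques, and F.~Horlin.
On the noise robustness of simultaneous orthogonal matching pursuit.
\textit{IEEE Trans. Signal Process.}, 65(4):864--875, 2017. arXiv:1602.03400.

\bibitem{donoho2006}
D.~L. Donoho.
Compressed sensing.
\textit{IEEE Trans. Inf. Theory}, 52(4):1289--1306, 2006.

\bibitem{foucart2013}
S.~Foucart and H.~Rauhut.
\textit{A Mathematical Introduction to Compressive Sensing}.
Springer, 2013.

\bibitem{gribonval2008}
R.~Gribonval, H.~Rauhut, K.~Schnass, and P.~Vandergheynst.
Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms.
\textit{J. Fourier Anal. Appl.}, 14(5--6):655--687, 2008.

\bibitem{pati1993}
Y.~C. Pati, R.~Rezaiifar, and P.~S. Krishnaprasad.
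Orthogonal matching pursuit: recursive function approximation with applications to wavelet decomposition.
In \textit{Proc. 27th Asilomar Conf. Signals, Systems, and Computers}, pages 40--44, 1993.

\bibitem{ryu2019}
E.~K. Ryu, R.~Hannah, and W.~Yin.
Scaled relative graph: nonexpansive operators via 2D Euclidean geometry.
arXiv:1902.09788, 2019.

\bibitem{tropp2006}
J.~A. Tropp, A.~C. Gilbert, and M.~J. Strauss.
Algorithms for simultaneous sparse approximation. Part I: Greedy pursuit.
\textit{Signal Processing}, 86(3):572--588, 2006.

\end{thebibliography}

\end{document}
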